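\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}
\newtheorem{conjecture}{Conjecture}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rk}{\mathcal{R}}

\title{Minimax risk of noisy systems of $\min-\rightarrow$ fuzzy relational equations, matrix by matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we consider systems $\Gamma \Box_{\rightarrow}^{\min} x=\beta$ of $m$ fuzzy relational equations in $n$ unknowns whose inconsistency is caused by independent, centered, sub-Gaussian noise of known level $\sigma$. We ask how accurately, in $L_1$ norm, the noiseless second member can be recovered \emph{for the given matrix} $\Gamma$. We define a combinatorial quantity $\Lambda(\Gamma,\sigma)$. For the residual implicator of any continuous t-norm, we construct a randomized estimator with expected error $O(\Lambda\log^{11/2}(2mn))$ and expected running time $O(mn\log^6(2mn))$.

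For \L ukasiewicz's implication, no estimator has risk below $\Lambda/512$. Thus the minimax risk of every matrix is determined, and attained in nearly linear time, up to a polylogarithmic factor. The same holds for the Goguen implication, with logarithms that also involve $\sigma$ and the smallest nonzero entry of $\Gamma$. Under the planted clique conjecture, no polynomial-time estimator comes within a factor $m^{\alpha}$, $\alpha<1/4$, of the minimax risk of every matrix for the G\"odel implication, nor for the Goguen implication if entries may be exponentially small. As an application, we obtain a nearly minimax estimator in $L_1$ norm for bounded Lipschitz concave regression in fixed dimension, on any set of design points.
\end{abstract}

\section{Introduction}

Since the work of Sanchez \cite{sanchez} and its extension to other compositions \cite{miyakoshi}, it has been easy to decide whether a system of fuzzy relational equations is consistent. Systems built from measurements usually are not. The standard remedy \cite{pedrycz} is to replace the second member by a nearby one for which the system is consistent.

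For the $L_\infty$ norm, this problem was studied for $\max-T$ systems in \cite{cuninghame,baajmaxmin,baajprod}. Baaj \cite{baaj} treated the systems $\Gamma\Box_{\rightarrow}^{\min}x=\beta$, where $\rightarrow$ is the implication of G\"odel, Goguen or \L ukasiewicz. He gave formulas for the Chebyshev distance from $\beta$ to the set $\mathcal D$ of consistent second members, and proposed to develop a learning method for this composition. For the $L_1$ and $L_2$ norms, the recent exact methods for $\max-\min$ systems rely on mixed-integer programming \cite{baajmip}. For max-plus systems with Gaussian noise, Hook \cite{hook} gives an exact least squares algorithm of exponential cost, and a fast algorithm without a convergence guarantee.

In learning, however, $\beta$ is a noisy version of an unknown element of $\mathcal D$, and it is this element that one wants. A Chebyshev approximation need not approach it, however many equations are available (Example \ref{ex:cheb}). Two questions arise. What is the smallest error $\Rk(\Gamma,\sigma)$ that can be guaranteed for a given matrix $\Gamma$ of size $(m,n)$ and a given noise level $\sigma$? Can an efficient algorithm achieve it?

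In this article, we address both questions for the $L_1$ error and independent sub-Gaussian noise of known level. We associate to $\Gamma$ and $\sigma$ a number $\Lambda$, which counts the equations governed by a single unknown (Definition \ref{def:lambda}). Put $L=10+\lceil\log_2(mn)\rceil$. Our main result (Theorem \ref{th:upper}) is an estimator with expected running time $O(mnL^6)$ and risk $O(L^{11/2}\Lambda)$, for any continuous t-norm. The three implications of \cite{baaj} then behave differently.
\begin{itemize}
\item For \L ukasiewicz's implication, every matrix satisfies (Theorem \ref{th:luka})
\[
\Lambda/512\ \le\ \Rk(\Gamma,\sigma)\ \le\ \text{risk of our estimator}\ =\ O(L^{11/2}\Lambda).
\]
An estimator designed for one particular matrix, with unlimited computing time, can therefore gain at most a polylogarithmic factor.
\item For the Goguen implication, the same holds with an additional factor $O(\ell^2)$. Here $\ell$ is logarithmic in $m$, $1/\sigma$ and the inverse of the smallest nonzero entry of $\Gamma$ (Theorem \ref{th:goguen}). Under the planted clique conjecture, the dependence on this entry cannot be removed (Proposition \ref{prop:goguenhard}).
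\item For the G\"odel implication, under the same conjecture, no polynomial-time estimator guarantees a factor $m^\alpha$ with $\alpha<1/4$, even when all entries belong to $\{0,1/m\}$ (Theorem \ref{th:godel}).
\end{itemize}
We always have $\Lambda\le\sigma\sqrt{mn}$, but $\Lambda$ can be far smaller. Our bounds remain sharp when there are more unknowns than equations, and so they apply to nonparametric problems. We illustrate this with concave regression on arbitrary design points (Corollary \ref{cor:concave}). Our constants and powers of $L$ are large and have not been optimized.

Minimax rates can be described by metric entropy in great generality \cite{yang}, and for every bounded convex set under squared error \cite{neykov}, but these descriptions do not yield efficient estimators. The sets $\mathcal D$ are in general not convex. Our formula is closer in spirit to the hardest rectangular subproblems of Donoho, Liu and MacGibbon \cite{donoho}. For Boolean matrices, polynomial-time learning under noise goes back to Angluin and Laird \cite{angluin} and to Kearns and Schapire \cite{kearns}, without optimality for each matrix. We take from \cite{angluin} the idea of eliminating hypotheses by statistical tests. We also use multiscale testing \cite{dumbgen}, exponential weights with few parallel rounds \cite{luby}, the sampling arguments of \cite{clarkson,gartner}, and Assouad's method \cite{assouad}.

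We proceed as follows. (Section \ref{sec:background}) fixes the model. (Section \ref{sec:general}) introduces $\Lambda$ and a general lower bound. The estimator is constructed and analyzed in (Section \ref{sec:estimator}). We then treat the G\"odel implication (Section \ref{sec:godel}), the Goguen implication (Section \ref{sec:goguen}) and \L ukasiewicz's implication (Section \ref{sec:luka}), and end with some open questions.

\section{Background}\label{sec:background}

\subsection{Notations}

Rows are indexed by $j\in\{1,\dots,m\}$ and columns by $i\in\{1,\dots,n\}$. Vectors are ordered componentwise. Norms are not normalized, so that $\Vert v\Vert_1=\sum_j|v_j|$. The constants in $O(\cdot)$ are absolute unless otherwise stated. Running times count arithmetic operations, comparisons, random draws and evaluations of $T$ and $\rightarrow$.

\subsection{Systems of $\min-\rightarrow$ fuzzy relational equations}

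Let $T$ be a continuous t-norm. Its residual implicator $\rightarrow$ is characterized by \cite{klement}
\begin{equation}\label{eq:adj}
T(\gamma,c)\le t\iff c\le\gamma\rightarrow t\qquad(\gamma,c,t\in[0,1]).
\end{equation}
We have $\gamma\rightarrow t=1$ if and only if $\gamma\le t$. For $\gamma>t$, the implications of G\"odel, Goguen and \L ukasiewicz are
\[
\gamma\rightarrow_G t=t,\qquad \gamma\rightarrow_{GG}t=t/\gamma,\qquad \gamma\rightarrow_L t=1-\gamma+t.
\]
We fix a nonzero matrix $\Gamma=[\gamma_{ji}]\in[0,1]^{m\times n}$; for the zero matrix there is nothing to estimate. For $t\in[0,1]$ and $x\in[0,1]^n$, we write
\[
\varphi_{ji}(t)=\gamma_{ji}\rightarrow t,\qquad f(x)=\Gamma\Box_{\rightarrow}^{\min}x,\quad\text{that is,}\quad f_j(x)=\min_i\varphi_{ji}(x_i).
\]
Each $\varphi_{ji}$ is nondecreasing and $\varphi_{ji}(1)=1$. The set of consistent second members is $\mathcal D=f([0,1]^n)$.

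For $\beta\in\mathbb R^m$ and $\delta\ge0$, let $\underline\beta(\delta)_j$ be the point of $[0,1]$ nearest to $\beta_j-\delta$, and put
\[
e(\delta)_i=\max_jT(\gamma_{ji},\underline\beta(\delta)_j).
\]
The following observation underlies Theorem 1 of \cite{baaj}.

\begin{lemma}\label{lem:cheb}
If $\Vert\beta-f(x^*)\Vert_\infty\le\delta$, then $e(\delta)\le x^*$, and $\Vert\beta-f(x)\Vert_\infty\le\delta$ whenever $e(\delta)\le x\le x^*$.
\end{lemma}
\begin{proof}
We have $\beta_j-\delta\le\underline\beta(\delta)_j\le f_j(x^*)$. By (\ref{eq:adj}), $e(\delta)\le x^*$ and $\underline\beta(\delta)\le f(e(\delta))$. Hence $\beta_j-\delta\le f_j(x)\le f_j(x^*)\le\beta_j+\delta$.
\end{proof}

\subsection{Noisy second members}

We observe
\[
\beta=d^*+\xi,\qquad d^*=f(x^*),
\]
where $x^*\in[0,1]^n$ is unknown. The variables $\xi_1,\dots,\xi_m$ are independent, and for known numbers $\sigma>0$ and $b\ge0$,
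\begin{equation}\label{eq:noise}
\E\exp(\theta\xi_j)\le\exp(b|\theta|+\sigma^2\theta^2/2)\qquad\text{for all }\theta\in\mathbb R.
\end{equation}
The main case is $b=0$. It includes Gaussian noise of variance $\sigma^2$. With $\sigma=1/2$, it also includes all independent observations $\beta_j\in[0,1]$ with means $d^*_j$. A positive $b$ allows the mean of $\beta$ to be itself inconsistent, at Chebyshev distance less than $b$ from $\mathcal D$.

\begin{definition}
An estimator is a possibly randomized map $\beta\mapsto\widehat d\in\mathbb R^m$, which may depend on $\Gamma$ and $\sigma$. Its risk is the supremum of $\E\Vert\widehat d-d^*\Vert_1$ over all $x^*$ and all noises satisfying (\ref{eq:noise}) with $b=0$. The minimax risk $\Rk(\Gamma,\sigma)$ is the infimum of the risks of all estimators.
\end{definition}

\begin{example}\label{ex:cheb}
Let $n=1$ and $\gamma_{j1}=1$ for all $j$, so that $f_j(x)=x_1$. Let the $\beta_j$ be Bernoulli variables with mean $0.9$. As soon as both values $0$ and $1$ occur, the only Chebyshev approximation of $\beta$ is the constant vector $1/2$. Its error is $0.4\,m$, whereas the sample mean has expected error $O(\sqrt m)$.
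\end{example}

We use three standard facts \cite{wainwright}.
\begin{itemize}
\item[(F1)] Condition (\ref{eq:noise}) implies $\Pb(|\xi_j|>b+u)\le2\exp(-u^2/(2\sigma^2))$ for $u\ge0$.
\item[(F2)] If $X_1,\dots,X_M$ satisfy (\ref{eq:noise}) with $b\le\sigma$, then $\E\max_lX_l^2=O(\sigma^2\log(2M))$. Independence is not needed.
\item[(F3)] Two Gaussian laws with covariance $\sigma^2I$, whose means are at Euclidean distance at most $\sigma$, are at total variation distance at most $1/2$.
\end{itemize}

\section{General results on the minimax risk of $\min-\rightarrow$ systems}\label{sec:general}

In this section and the next, $T$ is any continuous t-norm.

\subsection{Study of the number $\Lambda$}

\begin{definition}\label{def:lambda}
For $x\in[0,1]^n$ and $h>0$, the set of private rows of column $i$, with margin $h$, is
\[
P_i(x,h)=\big\{j\ \big|\ \varphi_{ji}(x_i)+h\le1\ \text{ and }\ \varphi_{ji}(x_i)+h\le\varphi_{jk}(x_k)\text{ for all }k\ne i\big\}.
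\]
We put
\begin{equation}\label{eq:lambda}
\Lambda=\Lambda(\Gamma,\sigma)=\sup_{x\in[0,1]^n}\ \sup_{0<h\le\sigma}\ h\sum_{i=1}^n\min\Big(|P_i(x,h)|,\frac{\sigma^2}{h^2}\Big).
\end{equation}
\end{definition}

The sets $P_1(x,h),\dots,P_n(x,h)$ are pairwise disjoint. The truncation in (\ref{eq:lambda}) reflects the fact that about $\sigma^2/h^2$ observations are needed to see a shift of size $h$.

\begin{notation}
We put $s=\min\big(\sigma,\ \max_{j,i}(1-\varphi_{ji}(0))\big)$.
\end{notation}
Since $\Gamma\ne0$, we have $s>0$. Moreover,
\begin{equation}\label{eq:range}
s<\sigma\ \Longrightarrow\ \mathcal D\subseteq[1-s,1]^m.
\end{equation}

\begin{lemma}\label{lem:lambda}
We have $s\le\Lambda\le\sigma\sqrt{mn}$.
\end{lemma}
\begin{proof}
Choose $j,i$ with $\varphi_{ji}(0)+s\le1$. Let $x_i=0$ and $x_k=1$ for $k\ne i$. Then $j\in P_i(x,s)$, so $\Lambda\ge s$. For the upper bound, use $h\min(|P_i|,\sigma^2/h^2)\le\sigma\sqrt{|P_i|}$ and the Cauchy--Schwarz inequality.
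\end{proof}

The following example shows that the upper bound can be very loose.

\begin{example}
Let $n=m$, with $\gamma_{ji}=1$ if $j\le i$ and $\gamma_{ji}=0$ otherwise. Then $\mathcal D$ is the set of nondecreasing vectors in $[0,1]^m$. If column $i$ has a private row, then $x_i+h\le1$ and $x_i+h\le x_k$ for all $k>i$. So at most $1/h$ columns have private rows, and
\[
\Lambda\le\sup_h\min(hm,\sigma^2/h^2)\le(\sigma m)^{2/3}.
\]
This is the classical rate of isotonic regression, while $\sigma\sqrt{mn}=\sigma m$.
\end{example}

\subsection{A lower bound on the minimax risk}

We want to raise each unknown slightly, so that its private rows move without the move being detected. The difficulty is that other rows may move too, and reveal the change. We bound this effect by $\Lambda$ itself.

\begin{proposition}\label{prop:lower}
Let $x\in[0,1]^n$, $0<h\le\sigma$ and $Q_i\subseteq P_i(x,h)$ for all $i$. Suppose that for each $\delta\in(0,h]$ there is $x^+\in[0,1]^n$ such that
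\begin{equation}\label{eq:move}
0\le\varphi_{ji}(x_i^+)-\varphi_{ji}(x_i)\le\delta\ \text{ for all }j,i,\qquad
\varphi_{ji}(x_i^+)-\varphi_{ji}(x_i)\ge\delta/4\ \text{ for }j\in Q_i.
\end{equation}
Put $W=h\sum_i\min(|Q_i|,\sigma^2/h^2)$. Then $\Rk(\Gamma,\sigma)\ge W^2/(512\Lambda)$. This holds even if the noise is known to be Gaussian with variance $\sigma^2$.
\end{proposition}
\begin{proof}
We may assume $W>0$. Take $\delta=hW/(16\Lambda)$, which is at most $h$ because $W\le\Lambda$. Let $\varepsilon$ be uniform on $\{0,1\}^n$. Put $x_i^\varepsilon=x_i$ if $\varepsilon_i=0$, and $x_i^\varepsilon=x_i^+$ otherwise. Let $\Delta^i(\varepsilon)\in[0,\delta]^m$ be the change in $f(x^\varepsilon)$ when the $i$-th bit goes from $0$ to $1$. It does not depend on $\varepsilon_i$.

Suppose that $\varepsilon_i=0$ and $\Delta^i_j(\varepsilon)\ge\eta>0$. Then $1$ and all the $\varphi_{jk}(x_k^\varepsilon)$, $k\ne i$, are at least $f_j(x^\varepsilon)+\eta$. Hence $j\in P_i(x^\varepsilon,\eta)$. Put $\eta_l=2^{-l}\delta$ for $l\ge1$. Grouping the components of $\Delta^i(\varepsilon)$ according to the intervals $(\eta_l,2\eta_l]$, we obtain
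\[
\sum_{i:\,\varepsilon_i=0}\min\big(\Vert\Delta^i(\varepsilon)\Vert_2^2,\sigma^2\big)
\le\sum_{l\ge1}4\eta_l^2\sum_i\min\Big(|P_i(x^\varepsilon,\eta_l)|,\frac{\sigma^2}{\eta_l^2}\Big)
\le\sum_{l\ge1}4\eta_l\Lambda=4\delta\Lambda.
\]
Let $p_i=\Pb(\Vert\Delta^i(\varepsilon)\Vert_2>\sigma)$. Since $\Delta^i(\varepsilon)$ is independent of $\varepsilon_i$, taking expectations gives $\sum_ip_i\le8\delta\Lambda/\sigma^2$.

Now take $x^*=x^\varepsilon$ with Gaussian noise, and consider any estimator. Fix $i$ and condition on the other bits. For $j\in Q_i$, we have $\Delta_j^i(\varepsilon)\ge\min(\delta/4,h)=\delta/4$. Therefore, for any output, the errors on $Q_i$ under the two values of $\varepsilon_i$ sum to at least $\delta|Q_i|/4$. If $\Vert\Delta^i(\varepsilon)\Vert_2\le\sigma$, then by (F3) the two laws of $\beta$ have a common part of mass at least $1/2$. The conditional expected error on $Q_i$ is then at least $\delta|Q_i|/16$. As the $Q_i$ are disjoint, the risk is at least
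\[
\frac{\delta}{16}\sum_i(1-p_i)\min\Big(|Q_i|,\frac{\sigma^2}{h^2}\Big)
\ge\frac{\delta}{16h}\Big(W-\frac{8\delta\Lambda}{h}\Big)=\frac{W^2}{512\Lambda}.\qedhere
\]
\end{proof}

\section{An estimator for $\min-\rightarrow$ systems}\label{sec:estimator}

In this section, we assume (\ref{eq:noise}) with $0\le b\le s$. The estimator maintains a vector $x$ which, with high probability, stays below $x^*$. It raises $x_i$ only when a test on many rows shows that $x_i$ is too small. At a given scale $h$, a row may gain $h$, or be held back by columns that pass their tests, or be held back by columns that have too few rows to be tested. In the first case the error decreases. Rows of the second kind have a small error on average. Rows of the third kind are counted by $\Lambda$.

\subsection{Construction}

\begin{notation}
We put
\[
L=10+\lceil\log_2(mn)\rceil,\qquad\rho=L\sigma,\qquad N=133L^4+1,\qquad\kappa=96NL.
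\]
Let $K$ be the largest integer in $\{1,\dots,L\}$ with $2^{1-K}s\ge b$, and let $h_k=2^{k-K}s$.
\end{notation}
Thus $b\le h_1<\dots<h_K=s$. If $K<L$ then $h_1<2b$, and if $K=L$ then $mh_1\le s$. In both cases,
\begin{equation}\label{eq:h1}
mh_1\le2mb+s.
\end{equation}

\paragraph{Runs.}
Assign each row, independently and uniformly, to one of $2N$ \emph{batches} $B_1,\dots,B_{2N}$. We perform two separate \emph{runs}. The first draws on $B_1,\dots,B_N$ in this order, and the second on $B_{N+1},\dots,B_{2N}$. During a run, the \emph{pool} is the set of all rows whose batch has not yet been used in that run.

A run uses its first batch $B$ to set $x=z(B)$, where
\[
z(B)_i=\max_{j\in B}T(\gamma_{ji},\underline\beta(\rho)_j),\qquad\max\emptyset=0.
\]
It then performs $133L^2$ \emph{sweeps}. A sweep sets $U$ equal to the pool, and performs $K$ \emph{stages}, with steps $h=h_1,\dots,h_K$ in this order. Each stage increases $x$ and shrinks $U$.

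\paragraph{A stage with step $h$.}
Record the values $F_j=f_j(x)$; they remain fixed during the stage. Declare \emph{settled}, and remove from $U$, the rows of $U$ with $F_j+(L+1)h>1$. For the other rows $j\in U$ and for $t\in[x_i,1]$, define the depth and the weight
\[
k_{ji}(t)=\Big\lfloor\frac{\varphi_{ji}(t)-F_j}{h}\Big\rfloor\ge0,\qquad
\omega_{ji}(t)=\begin{cases}2^{-k_{ji}(t)}&\text{if }k_{ji}(t)\le L-1,\\0&\text{otherwise.}\end{cases}
\]
Then perform $L$ \emph{rounds}. Each round takes the next batch $B$ and proceeds as follows.
\begin{enumerate}
\item For $j\in U$, let $Z_j$ be the least element of $\{1,2,4,\dots\}$ with $Z_j\ge\sum_i\omega_{ji}(x_i)$.
\item For each column $i$, each $t\in[x_i,1]$ and each integer $0\le a<2L$, define the \emph{cell}
\[
C(i,a,t)=\{j\in U\mid\omega_{ji}(t)/Z_j=2^{-a}\}.
\]
A cell $C$ is \emph{large} if $|C|\ge\kappa\sigma^2/h^2$, and \emph{small} otherwise. It \emph{rejects} if it is large and
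\[
Y(C)=\sum_{j\in C\cap B}(\beta_j-F_j-2Lh)>0.
\]
\item For each $i$, let $x_i'$ be the least $t\in[x_i,1]$ such that none of the cells $C(i,a,t)$ rejects.
\item For $j\in U$, let $u_j$ be the sum of $2^{-a}$ over the pairs $(i,a)$ such that $C(i,a,x_i')$ is large and contains $j$. Define $v_j$ in the same way with small cells.
\item Replace $x$ by $x'$, and remove the rows of $B$ from $U$ and from the pool.
\end{enumerate}
After the $L$ rounds, declare settled, and remove from $U$, the rows of $U$ for which the average of $u_j$ over these rounds is at least $1/8$. This ends the stage.

\paragraph{Output.}
Let $\widetilde x$ be the componentwise maximum of $e(\rho)$ and the final vectors of the two runs. If $\Vert\beta-f(\widetilde x)\Vert_\infty\le\rho$, put $\widehat x=\widetilde x$. Otherwise put $\widehat x=e(\delta)$, for the first $\delta$ among $\rho,2\rho,4\rho,\dots$ such that $\Vert\beta-f(e(\delta))\Vert_\infty\le\delta$. The estimator returns $\widehat x$ and the consistent second member $f(\widehat x)$.

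\medskip
Let us check that the construction is well defined. A run uses at most $1+133L^2\cdot K\cdot L\le N$ batches. By (\ref{eq:adj}), $\omega_{ji}$ is a nonincreasing, right-continuous step function, whose jumps are among the $L$ points $T(\gamma_{ji},F_j+kh)$, $1\le k\le L$. Also $\omega_{ji}(1)=0$, so no cell rejects at $t=1$. Hence $x_i'$ exists. By (Lemma \ref{lem:cheb}), the search for $\delta$ stops with $\delta\le\max(\rho,2\Vert\xi\Vert_\infty)$. Using (\ref{eq:range}) when $s<\sigma$, we always have
\begin{equation}\label{eq:always}
\Vert f(\widehat x)-d^*\Vert_\infty\le s\,(L+3\Vert\xi\Vert_\infty/\sigma).
\end{equation}
Finally, $Z_j\le2^L$, so every nonzero ratio $\omega_{ji}(t)/Z_j$ equals $2^{-a}$ for some $0\le a<2L$. Therefore
\begin{equation}\label{eq:uv}
u_j+v_j=\frac1{Z_j}\sum_i\omega_{ji}(x_i')\le1.
\end{equation}

\subsection{Study of the tests}

Within a stage, we put $r_j=d_j^*-F_j$ and $\bar r_j=\min(r_j,3Ls)$. These numbers are nonnegative in any round that starts with $x\le x^*$.

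\begin{definition}
The execution is regular if $\Vert\xi\Vert_\infty\le\rho$ and if, in every round that starts with $x\le x^*$, every large cell $C$ satisfies:
\begin{enumerate}
\item[(i)] if $r_j\le Lh$ for all $j\in C$, then $C$ does not reject;
\item[(ii)] if $\sum_{j\in C}\bar r_j>8Lh|C|$, then $C$ rejects.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:regular}
The probability that the execution is not regular is $O(m^{-2})$.
\end{lemma}
\begin{proof}
Since $b\le\sigma$ and $L\ge10$, (F1) gives $\Pb(\Vert\xi\Vert_\infty>\rho)\le2me^{-(L-1)^2/2}\le2me^{-4L}$.

Fix a round of a run. Condition on the batches already used in that run, and on the values $\beta_j$ of their rows. This determines $x$, $U$, the $F_j$ and all the cells. Each row of the pool belongs to the next batch independently, with the same probability $p\ge1/(2N)$. The noises of these rows are independent of each other and of the batch, and keep their original laws.

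Suppose that $x\le x^*$, and let $C$ be a large cell. We have $Y(C)=\sum_{j\in C\cap B}(r_j-2Lh+\xi_j)$. Put
\[
\theta=\frac{h}{3L\sigma^2},\qquad w=\theta Lh=\frac{h^2}{3\sigma^2}\le\frac13.
\]
As $b\le h$, we have $b\theta+\sigma^2\theta^2/2\le w/L+w/(6L^2)\le w/2$. We will use the inequality $e^{-y}\le1-y/2$, valid for $y\in[0,1]$.

Under the hypothesis of (i),
\[
\Pb(Y(C)>0)\le\E e^{\theta Y(C)}\le\big(1+p(e^{-w/2}-1)\big)^{|C|}\le e^{-p|C|w/4}.
\]
Under the hypothesis of (ii), we use $r_j\ge\bar r_j$ and $0\le\theta\bar r_j\le hs/\sigma^2\le1$ to get
\begin{align*}
\Pb(Y(C)\le0)\le\E e^{-\theta Y(C)}
&\le\exp\Big(p\sum_{j\in C}\big(e^{3w}(1-\theta\bar r_j/2)-1\big)\Big)\\
&\le\exp\big(p|C|(e^{3w}(1-4w)-1)\big)\\
&\le\exp\big(p|C|(e^{-w}-1)\big)\le e^{-p|C|w/2}.
\end{align*}
Both bounds are at most $e^{-4L}$, because $p|C|w/4\ge\kappa/(24N)=4L$.

There are at most $2N$ rounds, each with at most $2Ln(mL+1)$ distinct cells. The total probability of failure is thus $O(L^62^Le^{-4L})=O(4^{-L})=O(m^{-2})$.
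\end{proof}

\begin{lemma}\label{lem:safe}
In a regular execution, $x\le x^*$ at all times. Moreover, $\widehat x=\widetilde x\le x^*$ and $d_j^*-f_j(\widehat x)\le2Ls$ for all $j$.
\end{lemma}
\begin{proof}
By (Lemma \ref{lem:cheb}), a run starts from $z(B)\le e(\rho)\le x^*$. Suppose that a round starts with $x\le x^*$. Any $j\in C(i,a,x_i^*)$ satisfies $d_j^*\le\varphi_{ji}(x_i^*)<F_j+Lh$. By (i), none of these cells rejects, so $x_i'\le x_i^*$.

Thus $e(\rho)\le\widetilde x\le x^*$. By (Lemma \ref{lem:cheb}), $\widehat x=\widetilde x$ and $\Vert d^*-f(\widehat x)\Vert_\infty\le2\rho$. This is the claimed bound if $s=\sigma$. Otherwise we use (\ref{eq:range}).
\end{proof}

\subsection{Study of a stage}

The next lemma links the algorithm to $\Lambda$. Its proof uses random sampling in the manner of Clarkson and Shor \cite{clarkson}.

\begin{lemma}\label{lem:small}
In every round, $\sum_{j\in U}v_j\le16L\sqrt\kappa\,\Lambda/h$.
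\end{lemma}
\begin{proof}
Fix $a$. Write $C_i=C(i,a,x_i')$, and let $I$ be the set of columns $i$ for which $C_i$ is small. For $j\in C_i$, call a column $k\ne i$ a \emph{competitor} of $(j,i)$ if $\varphi_{jk}(x_k')<\varphi_{ji}(x_i')+h$.

There are at most $2^{a+1}$ competitors. Indeed, if $k_{ji}(x_i')\le L-2$, each competitor $k$ satisfies
\[
\omega_{jk}(x_k')\ge\omega_{ji}(x_i')/2=2^{-a-1}Z_j,
\]
and we apply (\ref{eq:uv}). If $k_{ji}(x_i')=L-1$, then $2^{a+1}\ge2^L\ge n$.

Keep each column independently with probability $2^{-a-2}$. Put $y_k=x_k'$ if column $k$ is kept, and $y_k=1$ otherwise. Let $j\in C_i$. With probability at least $2^{-a-3}$, column $i$ is kept and no competitor of $(j,i)$ is kept. In that case $j\in P_i(y,h)$, because $\varphi_{ji}(x_i')+h<F_j+(L+1)h\le1$. With $h'=h/\sqrt\kappa$, we deduce
\[
2^{-a-3}\sum_{i\in I}|C_i|\le\E\sum_{i\in I}|C_i\cap P_i(y,h)|
\le\E\sum_i\min\Big(|P_i(y,h')|,\frac{\sigma^2}{h'^2}\Big)\le\frac{\Lambda}{h'}.
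\]
It remains to multiply by $8$ and to sum over the $2L$ values of $a$.
\end{proof}

\begin{proposition}\label{prop:stage}
Consider a stage with step $h$ in a regular execution. Denote by $U$ the set of rows at its start, and by $U'$ the set at its end. Then:
\begin{enumerate}
\item the sum of the $\bar r_j$ over the rows settled in this stage is at most $66Lh|U|$;
\item at the end of the stage, at most $128L\sqrt\kappa\,\Lambda/h$ rows of $U'$ satisfy $f_j(x)<F_j+h$.
\end{enumerate}
\end{proposition}
\begin{proof}
The rows settled at the start satisfy $r_j\le1-F_j<2Lh$. In each round, the cells $C(i,a,x_i')$ do not reject. We apply (ii) to the large ones and sum with weights $2^{-a}$. This gives
\[
\sum_ju_j\bar r_j\le8Lh\sum_ju_j\le8Lh|U|.
\]
All the $\bar r_j$ are nonnegative by (Lemma \ref{lem:safe}). Averaging over the rounds, we see that the rows settled at the end contribute at most $64Lh|U|$. This proves the first statement.

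Let $j\in U'$ satisfy $f_j(x)<F_j+h$ at the end of the stage. Then some column has depth $0$ in row $j$ throughout the stage, so $\sum_i\omega_{ji}(x_i)\ge1$ at all times. Let $Z^0,\dots,Z^L$ be the values of $Z_j$ computed from the successive vectors $x$, the final one included. By (\ref{eq:uv}), $u_j+v_j\ge Z^l/(2Z^{l-1})$ in round $l$. By the inequality of arithmetic and geometric means, the average of $u_j+v_j$ over the rounds is at least
\[
\tfrac12\,(Z^L/Z^0)^{1/L}\ge\tfrac14.
\]
Since $j$ is not settled, the average of $v_j$ is at least $1/8$. The second statement now follows from (Lemma \ref{lem:small}).
\end{proof}

\subsection{Study of the starting point}

Let $B$ be the first batch of a run. We call row $j$ \emph{bad} for this run if $d_j^*-f_j(z(B))>3Ls$. We denote by $\nu$ the number of bad rows. The following argument is an instance of the sampling lemma of \cite{gartner}.

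\begin{lemma}\label{lem:bad}
If $\Vert\xi\Vert_\infty\le\rho$, then $\E(s\nu\mid\xi)\le2N\Lambda$.
\end{lemma}
\begin{proof}
If $s<\sigma$, there are no bad rows, by (\ref{eq:range}). Assume $s=\sigma$, fix $\xi$, and put $c=\underline\beta(\rho)$. Then $c_j\ge d_j^*-2\rho$. So every bad row satisfies
\begin{equation}\label{eq:viol}
f_j(z(B\setminus\{j\}))+\sigma\le c_j.
\end{equation}
The event (\ref{eq:viol}) is independent of the event $j\in B$, which has probability $1/(2N)$. Hence $\E(\nu\mid\xi)\le2N\,\E(|X|\mid\xi)$, where $X$ is the set of rows of $B$ that satisfy (\ref{eq:viol}).

For $j\in X$, choose a column $i(j)$ that attains the minimum defining $f_j(z(B\setminus\{j\}))$. Put $t_j=z(B\setminus\{j\})_{i(j)}$. By (\ref{eq:viol}) and (\ref{eq:adj}),
\[
\varphi_{j,i(j)}(t_j)+\sigma\le c_j\le1,\qquad c_j\le\varphi_{j,i(l)}(t_l)\quad\text{for all }l\in X\setminus\{j\}.
\]
If $i(j)=i(l)$ with $j\ne l$, these inequalities give $t_j<t_l$ and, by symmetry, $t_l<t_j$. So the columns $i(j)$ are distinct. Put $y_{i(j)}=t_j$, and $y_i=1$ for the other columns. Then $j\in P_{i(j)}(y,\sigma)$ for all $j\in X$, and (\ref{eq:lambda}) gives $\sigma|X|\le\Lambda$.
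\end{proof}

\subsection{Risk of the estimator}

\begin{theorem}\label{th:upper}
Let $\rightarrow$ be the residual implicator of a continuous t-norm, and let $\Gamma\ne0$. Suppose that $\beta=f(x^*)+\xi$, where the $\xi_j$ are independent and satisfy (\ref{eq:noise}) with known $\sigma>0$ and $0\le b\le s$. Then $\widehat x$ is computed in expected time $O(mnL^6)$, and
\[
\E\Vert f(\widehat x)-f(x^*)\Vert_1=O\big(L^{11/2}\Lambda(\Gamma,\sigma)+Lmb\big).
\]
In particular, $\Rk(\Gamma,\sigma)=O(L^{11/2}\Lambda(\Gamma,\sigma))$.
\end{theorem}
\begin{proof}
Consider one run of a regular execution. Let $\Phi$ be the sum of $d_j^*-f_j(x)$ over the rows of the pool that are not bad. Its terms belong to $[0,3Ls]$, and $\Phi$ never increases.

Fix a sweep. Let $U_k$ and $\Phi_k$ be the values of $U$ and $\Phi$ at the start of its $k$-th stage, the index $K+1$ standing for the end of the sweep. A row that is still in the pool at the end either has been settled during the sweep or belongs to $U_{K+1}$. For a row that is not bad, $\bar r_j=r_j$. Since $h_{K+1}=2s$, the first statement of (Proposition \ref{prop:stage}) gives
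\begin{equation}\label{eq:sweep}
\Phi_{K+1}\le66L\sum_{k=1}^{K+1}h_k|U_k|.
\end{equation}
A row of $U_{k+1}$ that is not bad and gains at least $h_k$ in stage $k$ lowers $\Phi$ by at least $h_k$. So the second statement of (Proposition \ref{prop:stage}) gives
\[
h_{k+1}|U_{k+1}|=2h_k|U_{k+1}|\le2(\Phi_k-\Phi_{k+1})+2h_k\nu+256L\sqrt\kappa\,\Lambda.
\]
We substitute this and (\ref{eq:h1}) into (\ref{eq:sweep}), and use $\sum_{k\le K}h_k\le2s$. We obtain
\[
\Phi_{K+1}\le132L(\Phi_1-\Phi_{K+1})+H,\qquad H=66L\big(2mb+s+4s\nu+256L^2\sqrt\kappa\,\Lambda\big).
\]
Equivalently,
\[
\Phi_{K+1}-H\le\frac{132L}{132L+1}\,(\Phi_1-H).
\]
The number $H$ is the same for all sweeps of the run. Initially $\Phi\le3Lsm$. After $133L^2$ sweeps, we thus have $\Phi\le H+3Lsme^{-L}\le H+3Ls$.

Every row belongs to the final pool of at least one of the two runs. Let $\nu_1$ and $\nu_2$ be their numbers of bad rows. By (Lemma \ref{lem:safe}), $\widehat x$ lies between the final vector of each run and $x^*$, and each bad row contributes at most $2Ls$ to the error. As $s\le\Lambda$ and $\sqrt\kappa=O(L^{5/2})$, a regular execution satisfies
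\[
\Vert f(\widehat x)-d^*\Vert_1=O\big(L^{11/2}\Lambda+Lmb+Ls(\nu_1+\nu_2)\big).
\]
By (Lemma \ref{lem:bad}), the last term contributes $O(LN\Lambda)=O(L^5\Lambda)$ to the expected error. By (\ref{eq:always}), (F2), (Lemma \ref{lem:regular}) and the Cauchy--Schwarz inequality, the executions that are not regular contribute $O(msL\cdot m^{-1})=O(L\Lambda)$.

It remains to bound the running time. In a round, for each column, we sort the at most $mL$ jump points. We scan them while updating the sizes and the sums $Y$ of the $2L$ cells. A round thus costs $O(mnL^2)$, and there are $O(L^4)$ rounds. By (F2), the output step tries $O(1)$ values of $\delta$ on average, at a cost of $O(mn)$ each.
\end{proof}

The estimator does not need to know $\Lambda$. In the next three sections, we compare $\Lambda$ with the minimax risk.

\section{Minimax risk of systems based on $\min-\rightarrow_G$ composition}\label{sec:godel}

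The jumps of the G\"odel implication can make $\mathcal D$ almost discrete. The minimax risk is then small, but we will see that it is hard to attain. The following lemma will also be used in (Section \ref{sec:goguen}).

\begin{lemma}\label{lem:discrete}
Suppose that one of the following conditions holds:
\begin{enumerate}
\item the implication is $\rightarrow_G$, and $\gamma_{ji}\in\{0,1/m\}$ for all $j,i$;
\item the implication is $\rightarrow_{GG}$, and $\gamma_{ji}\in\{0,2^{-j}\}$ for all $j,i$.
\end{enumerate}
Then $\Rk(\Gamma,1)=O(n\log(2m))$.
\end{lemma}
\begin{proof}
Let $g(x)\in\{0,1\}^m$ be the indicator vector of the rows with $f_j(x)=1$. It depends only on the comparisons $\gamma_{ji}\le x_i$. So the set $\mathcal G$ of these vectors has at most $(m+1)^n$ elements.

In the first case, every $f_j(x)\ne1$ is less than $1/m$. In the second case, every $f_j(x)\ne1$ equals $2^jx_i$ for some $i$, and for each $i$ the numbers $2^jx_i<1$ sum to at most $2$. In both cases,
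\[
\Vert f(x)-g(x)\Vert_2^2\le\Vert f(x)-g(x)\Vert_1\le2n.
\]
Put $g^*=g(x^*)$, and let $\widehat g$ minimize $\Vert\beta-g\Vert_2$ over $g\in\mathcal G$. Then $\Vert\widehat g-g^*\Vert_2^2\le2\langle\beta-g^*,\widehat g-g^*\rangle$. Hence
\[
\Vert\widehat g-g^*\Vert_2\le2\sqrt{2n}+2\max_{g\in\mathcal G\setminus\{g^*\}}\frac{|\langle\xi,g-g^*\rangle|}{\Vert g-g^*\Vert_2}.
\]
The inner product of $\xi$ with a unit vector satisfies (\ref{eq:noise}) with $b=0$ and $\sigma=1$. By (F2), $\E\Vert\widehat g-g^*\Vert_2^2=O(n\log(2m))$. As $\widehat g$ and $g^*$ are Boolean, $\Vert\widehat g-d^*\Vert_1\le\Vert\widehat g-g^*\Vert_2^2+2n$.
\end{proof}

\begin{example}
Take $\rightarrow_G$, $n=1$, $\sigma=1$ and $\gamma_{j1}=1/m$ for all $j$. The choice $x_1=0$, $h=m^{-1/2}$ and (Lemma \ref{lem:lambda}) show that $\Lambda=\sqrt m$. Yet $\Rk(\Gamma,1)=O(\log(2m))$. So $\Lambda$ does not describe the minimax risk for this implication.
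\end{example}

We use the planted clique conjecture, a standard source of computational lower bounds in statistics since \cite{berthet}, in the following weak form. A random graph on $q$ vertices contains each edge independently with probability $1/2$. To plant a clique of size $k$, one adds all the edges inside a uniformly random set of $k$ vertices.

\begin{conjecture}\label{conj}
Let $0<\tau<1/2$. No randomized polynomial-time algorithm distinguishes a random graph on $q$ vertices from one with a planted clique of size $\lfloor q^\tau\rfloor$, with both error probabilities tending to $0$.
\end{conjecture}

\begin{theorem}\label{th:godel}
Assume (Conjecture \ref{conj}), and let $0\le\alpha<1/4$ and $c>0$. For the G\"odel implication, no randomized polynomial-time algorithm with input $(\Gamma,\beta)$ has risk at most $c\,m^\alpha\,\Rk(\Gamma,1)$, at noise level $\sigma=1$, for all matrices $\Gamma$ with entries in $\{0,1/m\}$.
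\end{theorem}
\begin{proof}
Suppose that such an algorithm exists. Choose $2\alpha<\tau<1/2$. Given a graph on $q$ vertices, with $q$ large, put
\[
k=\lfloor q^\tau\rfloor,\qquad n=\lceil8k\ln q\rceil,\qquad m=\binom q2.
\]
We encode sets of vertices by a Bloom filter \cite{bloom}. For each vertex $v$, draw a set $A_v$ of columns that contains each column independently with probability $1/k$. The rows are the pairs $j=\{u,v\}$ of vertices. Put $\gamma_{ji}=1/m$ if $i\in A_u\cup A_v$, and $\gamma_{ji}=0$ otherwise. Put $\beta_j=1$ if $j$ is an edge, and $\beta_j=-1$ otherwise.

Let $S$ be the planted clique, with $S=\emptyset$ if there is none. Let $A=\bigcup_{v\in S}A_v$, and let $x^*$ be the indicator vector of $A$. For $v\notin S$, each column belongs to $A_v\setminus A$ independently, with probability at least $\frac1k(1-\frac1k)^k\ge\frac1{4k}$. So $\Pb(A_v\subseteq A)\le q^{-2}$. With probability at least $1-1/q$, no vertex $v\notin S$ satisfies $A_v\subseteq A$.

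Condition on $S$ and on sets $A_v$ with this property. Since $\gamma\rightarrow_G0=0$ for $\gamma>0$, we have $f_j(x^*)=1$ if $j\subseteq S$, and $f_j(x^*)=0$ otherwise. The variables $\xi_j=\beta_j-f_j(x^*)$ are independent. They vanish inside the clique and are uniform on $\{-1,1\}$ elsewhere. So (\ref{eq:noise}) holds with $b=0$ and $\sigma=1$.

By (Lemma \ref{lem:discrete}), the output $\widehat d$ of the algorithm satisfies
\[
\E\Vert\widehat d-f(x^*)\Vert_1=O(c\,q^{2\alpha}k\log^2q)=o(k^2).
\]
The number of rows with $\widehat d_j\ge1/2$ differs from $\binom{|S|}2$ by at most $2\Vert\widehat d-f(x^*)\Vert_1$. We answer that a clique is planted when this number exceeds $\frac12\binom k2$. By Markov's inequality, both error probabilities tend to $0$, which contradicts (Conjecture \ref{conj}).
\end{proof}

\section{Minimax risk of systems based on $\min-\rightarrow_{GG}$ composition}\label{sec:goguen}

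For the Goguen implication, $s=\min(\sigma,1)$. For all $\lambda\ge1$, we have
\begin{equation}\label{eq:scale}
\varphi_{ji}(\min(1,\lambda t))=\min(1,\lambda\varphi_{ji}(t)).
\end{equation}
Scaling an unknown moves each row in proportion to its value. To apply (Proposition \ref{prop:lower}), we therefore bring a good share of the private rows to values of order $1$.

\begin{notation}
Let $\gamma_*$ be the smallest nonzero entry of $\Gamma$, and let $\ell=\lceil\log_2(8m/(s\gamma_*))\rceil$.
\end{notation}

\begin{theorem}\label{th:goguen}
For the Goguen implication, every $\Gamma\ne0$ and every $\sigma>0$ satisfy
\[
\Rk(\Gamma,\sigma)\ge\frac{\Lambda(\Gamma,\sigma)}{8192\,\ell^2}.
\]
Hence the estimator of (Theorem \ref{th:upper}), with $b=0$, has risk $O(L^{11/2}\ell^2\,\Rk(\Gamma,\sigma))$.
\end{theorem}
\begin{proof}
Choose $x$ and $h$ for which the expression in (\ref{eq:lambda}) is at least $\Lambda/2$. Some row is private, so $h\le1$. Also $hm\ge\Lambda/2\ge s/2$.

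Put $x_i'=\max(x_i,h\gamma_*/2)$, and let $j\in P_i(x,h)$. Then $\gamma_{ji}\ge\gamma_*$, so $\varphi_{ji}(x_i')\le\varphi_{ji}(x_i)+h/2$. As the other columns do not decrease, $j\in P_i(x',h/2)$. Moreover,
\[
\varphi_{ji}(x_i')\ge x_i'\ge\frac{s\gamma_*}{4m}>2^{-\ell}.
\]
For $0\le k<\ell$, let $Q_i^k$ be the set of $j\in P_i(x,h)$ with $\varphi_{ji}(x_i')\in(2^{-k-1},2^{-k}]$. These sets partition $P_i(x,h)$. Truncation is subadditive, so for some $k$ the sets $Q_i=Q_i^k$ satisfy
\begin{equation}\label{eq:stratum}
h\sum_i\min(|Q_i|,\sigma^2/h^2)\ge\frac{\Lambda}{2\ell}.
\end{equation}

Put $\lambda=\max(1,2^{k-1})$ and $y_i=\min(1,\lambda x_i')$. We claim that every $j\in Q_i$ satisfies $\varphi_{ji}(y_i)>1/4$ and $j\in P_i(y,h/2)$. This is clear if $k=0$. If $k\ge1$, then by (\ref{eq:scale}) we have $\varphi_{ji}(y_i)=\lambda\varphi_{ji}(x_i')\in(1/4,1/2]$. Thus $\varphi_{ji}(y_i)+h/2\le1$, and for every column $i'\ne i$,
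\[
\varphi_{ji'}(y_{i'})\ge\min\big(1,\lambda\varphi_{ji}(x_i')+\lambda h/2\big)\ge\varphi_{ji}(y_i)+h/2.
\]

For $0<\delta\le h/2$, put $y_i^+=\min(1,(1+\delta)y_i)$. By (\ref{eq:scale}),
\[
\varphi_{ji}(y_i^+)-\varphi_{ji}(y_i)=\min\big(\delta\varphi_{ji}(y_i),\ 1-\varphi_{ji}(y_i)\big).
\]
This is always at most $\delta$, and it is at least $\delta/4$ for $j\in Q_i$. So (Proposition \ref{prop:lower}) applies to $y$ with margin $h/2$. By (\ref{eq:stratum}), $W\ge\Lambda/(4\ell)$, which gives the lower bound. The last statement follows from (Theorem \ref{th:upper}).
\end{proof}

The Goguen implication is discontinuous only at $(0,0)$. The number $\gamma_*$ measures how close the matrix comes to this point, and the guarantee must depend on it.

\begin{proposition}\label{prop:goguenhard}
Assume (Conjecture \ref{conj}). Then the conclusion of (Theorem \ref{th:godel}) holds for the Goguen implication and the matrices with $\gamma_{ji}\in\{0,2^{-j}\}$.
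\end{proposition}
\begin{proof}
In the proof of (Theorem \ref{th:godel}), number the rows from $1$ to $m$ and replace the nonzero entries of row $j$ by $2^{-j}$. These entries have polynomial bit length. We still have $\gamma\rightarrow_{GG}0=0$ for $\gamma>0$, and the second case of (Lemma \ref{lem:discrete}) applies. The rest of the proof is unchanged.
\end{proof}

\section{Minimax risk of systems based on $\min-\rightarrow_L$ composition}\label{sec:luka}

For \L ukasiewicz's implication, the comparison depends neither on the entries of $\Gamma$ nor on $\sigma$.

\begin{theorem}\label{th:luka}
For \L ukasiewicz's implication, every $\Gamma\ne0$ and every $\sigma>0$ satisfy
\[
\frac{\Lambda(\Gamma,\sigma)}{512}\le\Rk(\Gamma,\sigma)=O\big(L^{11/2}\Lambda(\Gamma,\sigma)\big).
\]
The estimator of (Theorem \ref{th:upper}), with $b=0$, has risk $O(L^{11/2}\Rk(\Gamma,\sigma))$.
\end{theorem}
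\begin{proof}
Fix $x$ and $0<h\le\sigma$, and take $Q_i=P_i(x,h)$. For $0<\delta\le h$, put $x_i^+=\min(1,x_i+\delta)$. Then
\[
\varphi_{ji}(x_i^+)=\min(1,\varphi_{ji}(x_i)+\delta),
\]
so (\ref{eq:move}) holds. We apply (Proposition \ref{prop:lower}) and take the supremum over $x$ and $h$. This gives $\Rk(\Gamma,\sigma)\ge\Lambda/512$. The rest follows from (Theorem \ref{th:upper}).
\end{proof}

Since $1-(\gamma\rightarrow_Lt)=T_L(\gamma,1-t)$, where $T_L$ is \L ukasiewicz's t-norm, the theorem carries over to max-\L ukasiewicz systems by taking complements.

The ratio to the minimax risk depends on $n$ only through $\log n$. We can therefore approximate a class of functions by a system with many unknowns. Fix an integer $p\ge1$ and arbitrary points $u_1,\dots,u_m\in[0,1]^p$. Let $\mathcal K$ be the set of vectors $(g(u_1),\dots,g(u_m))$, where $g:[0,1]^p\to[0,1]$ is concave and $|g(u)-g(u')|\le\Vert u-u'\Vert_1$. We define the risk of an estimator and the minimax risk $\Rk(\mathcal K,\sigma)$ as before, with $\mathcal K$ in place of $\mathcal D$.

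\begin{corollary}\label{cor:concave}
Let $0<\sigma\le1$. For all points $u_1,\dots,u_m\in[0,1]^p$, there is an estimator with values in $\mathcal K$ whose risk is
\[
O\big(\log^{11/2}(2m/\sigma)\,\Rk(\mathcal K,\sigma)\big).
\]
Its expected running time is $O\big(m(m/\sigma)^p\log^6(2m/\sigma)\big)$. The constants depend only on $p$.
\end{corollary}
\begin{proof}
For $v\in[-1,1]^p$, let $a_v(u)=\sum_l(v_lu^{(l)}-\min(v_l,0))$, where $u^{(l)}$ is the $l$-th coordinate of $u$. This is the affine function with slope $v$ and minimum $0$ on the cube. On the cube, $|a_v-a_{v'}|\le p\Vert v-v'\Vert_\infty$.

Put $M=\lceil pm/\sigma\rceil$. Take as columns the $(2M+1)^p$ slopes $v\in[-1,1]^p$ whose coordinates are multiples of $1/M$, and put $\gamma_{jv}=\max(0,1-a_v(u_j))$. With \L ukasiewicz's implication,
\[
f_j(x)=\min\big(1,\ \min_v(a_v(u_j)+x_v)\big).
\]
Hence $\mathcal D\subseteq\mathcal K$, and $\Rk(\Gamma,\sigma)\le\Rk(\mathcal K,\sigma)$. The column $v=0$ shows that $s=\sigma$.

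Let $g$ be as in the definition of $\mathcal K$. It extends to a concave $1$-Lipschitz function on $\mathbb R^p$, namely $u\mapsto\sup_{w\in[0,1]^p}(g(w)-\Vert u-w\Vert_1)$. So for each $j$, it has an affine majorant with slope in $[-1,1]^p$ that agrees with it at $u_j$. As $g$ takes values in $[0,1]$, this majorant is $a_v+t$ with $t\in[0,1]$. The minimum of these $m$ majorants equals $g$ at all the points $u_j$. Rounding their slopes to the grid gives an element of $\mathcal D$ at $L_\infty$ distance at most $p/M\le\sigma/m$ from $(g(u_j))_j$.

We apply (Theorem \ref{th:upper}) with $b=\sigma/m$. Since $mb=s\le\Lambda$, the risk over $\mathcal K$ is $O(L^{11/2}\Lambda)$. By (Theorem \ref{th:luka}), $\Lambda\le512\,\Rk(\mathcal K,\sigma)$. Finally, $L=O(\log(2m/\sigma))$.
\end{proof}

For comparison, under squared error, least squares is suboptimal for convex regression on polytopes in dimension at least $5$ \cite{kurlse}. An efficient and nearly minimax estimator was given in \cite{kurputterman}, for squared error and random design points. (Corollary \ref{cor:concave}) concerns the $L_1$ error at the design points, and it holds for each set of points separately.

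\section{Conclusion}

We have studied systems of $\min-\rightarrow$ fuzzy relational equations made inconsistent by independent sub-Gaussian noise of known level. For \L ukasiewicz's implication, formula (\ref{eq:lambda}) gives the minimax $L_1$ risk of every matrix up to a polylogarithmic factor, and one nearly linear-time estimator attains it within such a factor. The same is true for the Goguen implication when $\sigma$ and the nonzero entries are at least inverse polynomial in $mn$. Under the planted clique conjecture, no such guarantee exists for the G\"odel implication, or for the Goguen implication with unrestricted entries. Among the three implications, only the continuous one then admits it for all matrices.

Several questions remain open. We do not know whether $\Rk(\Gamma,\sigma)=O(\Lambda)$ for \L ukasiewicz's implication, nor which other t-norms admit an efficient estimator that is nearly optimal for every matrix. The estimator requires $\sigma$, and a practical version would need far fewer rounds.

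As an application, consider learning a weight matrix for the $\min-\rightarrow$ composition from training data, as proposed in \cite{baaj}. When the weights are the consequents of the implications, each output component gives one system, whose matrix $\Gamma$ is formed by the training inputs. For \L ukasiewicz's implication, the identity $w\rightarrow_Lu=(1-u)\rightarrow_L(1-w)$ also covers weights placed as antecedents. In both cases, (Theorem \ref{th:luka}) provides weights that recover the noiseless training outputs almost as accurately as these inputs allow.

\end{document}
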